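# Information Limits for DML with AI-Learned Representations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Debiased machine learning (DML) with a learned representation estimates a representation-based target, provided two nuisance functions can be learned at a product rate. We determine which representations make this target estimable with no assumption on the nuisances beyond boundedness and overlap. For every encoder with a known likelihood, deterministic or stochastic, the answer depends on the factor $w$ by which the representation raises the probability of the object that produced it. Uniformly consistent estimation is possible if and only if $w$ is uniformly of smaller order than $n\log n$. The tail of $w$ determines the minimax error, up to a factor $\log n$ in the sample size. A matching version of DML gives the usual confidence interval whenever $o(\sqrt n)$ units are expected to go unmatched. For a unit-length embedding with added Gaussian noise of variance $\sigma^2$, we find the exact minimax exponent in high dimension. Root-$n$ inference begins at $\sigma^2=2/\log n$, and consistency begins at $\sigma^2=1/(2\log n)$.

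## 1. Introduction

Suppose an economist wants to know whether free delivery helps to sell second-hand bicycles. Each advertisement has a photograph and a description, which she summarizes with a foundation model. If the summary is one of ten categories, she can compare advertisements within categories and needs no model. If it is a vector that differs for every advertisement, no two are comparable, and her estimate rests on assumptions about regressions in hundreds of dimensions. Between these cases lie sampled answers from a language model and embeddings with added noise. They can take infinitely many values and yet reveal little about their source. We ask where the boundary lies.

Let $Y$ be an outcome, $D$ a binary treatment, $Z$ the rich object, and $X$ its representation under an encoder $\phi$. Aradillas Fernández et al. [1] show that DML with controls $X$ centers on

$$\theta_\phi=\mathrm E\bigl[\mathrm E(Y\mid D=1,X)-\mathrm E(Y\mid D=0,X)\bigr].$$

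They bound its distance from the causal target $\theta^\star$ by a sensitivity analysis. Their inference assumes that the product of the two nuisance errors is $o(n^{-1/2})$, and they observe that this may fail as the representation becomes richer.

The analyst chooses the encoder, so she may be able to secure valid inference by design. Let $k(x\mid z)$ be the likelihood of the encoder and $p(x)=\mathrm Ek(x\mid Z)$ the density of its output. The relevant measure of richness turns out to be the *information ratio*

$$w=\frac{k(X\mid Z)}{p(X)}.\tag{1}$$

It settles three questions.

1. *Which encoders have an estimable target?* Exactly those for which $w/(n\log n)$ tends to zero in probability, uniformly over the law of $Z$. The tail of $w$ also bounds the minimax error from both sides (Section 2).
2. *How should the target be estimated?* By DML with heads computed from the encoder's likelihood. The usual interval is then valid without a product-rate condition (Section 3).
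3. *How much noise does an embedding need?* For unit-length embeddings, a variance above $2/\log n$ by any fixed factor suffices in every dimension, and the constant 2 is sharp (Section 4).

Section 5 treats discrete encoders. The proofs of the theorems are in the appendices.

### Related work

DML [2] with pre-trained embeddings is studied in [1, 3] under conditions on the nuisance functions. Without such conditions, continuous covariates rule out uniformly consistent estimation [4].

The closest results concern a covariate with $L$ values. Zeng, Balakrishnan, Han and Kennedy [5] bound the minimax error between $n^{-1/2}+L/(n\log n)$ and $n^{-1/2}+L/n$. Tan and Syrgkanis [6, Section 6.2] report an estimator that attains the lower bound. Their rate is the special case of Theorem 1 in which the encoder is deterministic.

The general case differs in two respects. First, a stochastic encoder has no cells, so there are no counts to which polynomial approximation can be applied. We rank randomized matches instead. Second, the target is no longer a sum of separate contributions from cells, since every object can affect every value of $X$. We use moment matching, as in [5, 7], with priors under which all these interactions move the target in the same direction.

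Several tools are borrowed. Ranking candidates by a likelihood divided by a uniform variable is the *uniform race* of Shin, Pang and Jun [8], who build on [9] and show that its sampling error can be exponentially smaller than that of importance resampling. We add a caliper, modeled on the Metropolis acceptance rule, and use it to control the variance when one pool of candidates serves all units. Fitting the two heads on separate folds follows [10]. Signed weights on neighbors appear in [11], and extrapolation by a factor $\log n$ in [7, 12]. The truncation in Lemma 4 is that of [13].

Goldfeld, Greenewald, Niles-Weed and Polyanskiy [14] estimate the entropy of a Gaussian-smoothed distribution. They use the $\chi^2$-information $\mathrm Ew-1$, whose supremum is the $\chi^2$-capacity of [15]. Proposition 1 improves their dimension-free bound on this quantity and has the sharp exponent.

### Notation

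The data are $n\ge6$ independent draws of $O=(Y,D,Z)$ from $P$, and $\mathrm E_n$ is the sample average. Logarithms are natural. The positive constants $c$ and $C$ depend only on the overlap constant $\eta$ and may change from line to line.

## 2. Setup and the minimax error

The difficulty of estimating $\theta_\phi$ can be read from the encoder.

### 2.1. Encoders and targets

An *encoder* $\phi$ is a jointly measurable family of probability densities $k(\cdot\mid z)$ with respect to a $\sigma$-finite measure $\nu$. Given $O$, the representation $X$ is drawn from $k(\cdot\mid Z)$. The encoder does not depend on the sample, but it may change with $n$.

**Examples.** For text sampled from a language model, $k$ is the product of the token probabilities. For an embedding with added noise, $k$ is a shifted noise density. For a deterministic encoder of texts or digital images, $k$ is an indicator and $\nu$ is counting measure.

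Fix $\eta\in(0,1/2)$. The model $\mathcal P$ contains every law with

$$0\le Y\le1,\qquad \eta\le\mathrm P(D=1\mid Z)\le1-\eta.$$

Write $g_d(x)=\mathrm E[Y\mid D=d,X=x]$ and $e_d(x)=\mathrm P(D=d\mid X=x)$. The target $\theta_\phi$ is the mean of the score

$$\psi_\phi=\sum_{d=0}^1(2d-1)\Bigl[g_d(X)+\frac{1\{D=d\}}{e_d(X)}\{Y-g_d(X)\}\Bigr].\tag{2}$$

Its minimax error is

$$\mathcal R_n(\phi)=\inf_{\hat\theta}\sup_{P\in\mathcal P}\mathrm E|\hat\theta-\theta_\phi|,$$

where the estimator sees the raw objects, knows $k$, and may randomize.

### 2.2. Bounds on the minimax error

We summarize the upper tail of (1) by

$$\kappa_P(t)=\mathrm E\,e^{-t/w},\qquad \lambda_P(t)=\mathrm E\min(1,w/t).$$

Both are smoothed versions of $\mathrm P(w>t)$, and $\kappa_P\le\lambda_P$. For a deterministic encoder, $\kappa_P(t)$ is the probability that a unit shares its representation with none of a Poisson($t$) number of other units. Let $\kappa_\phi$ and $\lambda_\phi$ be the suprema over all laws of $Z$.

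**Theorem 1 (Minimax error of a representation).** *For every encoder,*

$$c\bigl\{n^{-1/2}+\kappa_\phi(Cn\log n)\bigr\}\le\mathcal R_n(\phi)\le C\Bigl[n^{-1/2}+\min\bigl\{\kappa_\phi(cn),\ \lambda_\phi(n\log n)\bigr\}\Bigr].$$

The constants do not depend on the encoder or its dimension. The first upper bound has the form of the lower bound, with a sample size smaller by a factor of order $\log n$. The second removes that factor at the cost of replacing $\kappa$ by $\lambda$. It gives the exact rate whenever $\lambda_\phi(n\log n)$ and $\kappa_\phi(Cn\log n)$ have the same order, and it always gives the exact condition for consistency.

**Corollary 1 (Estimable targets).** *For any sequence of encoders, $\mathcal R_n(\phi_n)\to0$ if and only if*

$$\sup_{P}\mathrm P(w>\varepsilon n\log n)\to0\quad\text{for every }\varepsilon>0.$$

Indeed, $\lambda_P(t)\le\varepsilon+\mathrm P(w>\varepsilon t)$ and $\mathrm P(w>\varepsilon t)\le e^{C/\varepsilon}\kappa_P(Ct)$. Informally, the target is estimable exactly when the representation cannot single out its source among about $n\log n$ objects.

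## 3. Inference without a product rate

Both upper bounds come from DML with an outcome head that may converge slowly but is almost unbiased.

### 3.1. The estimator

Split the sample into three folds of size $m$, discarding at most two observations so that $n=3m$. Call them the propensity fold, the donor fold, and the evaluation fold.

**The propensity head.** On the propensity fold, compute

$$\hat e_1(x)=\frac{\sum_jD_j\,k(x\mid Z_j)}{\sum_jk(x\mid Z_j)},$$

with $0/0=1/2$. Clip it to $[\eta,1-\eta]$ and set $\hat e_0=1-\hat e_1$.

**The outcome head.** Fix an arm $d$ and a unit with object $z$ and representation $x$. Draw independent uniform variables $U_j$ on $(0,1)$, and give donor $j$ the distance

$$V_j=U_j/K_j\in(0,\infty],\qquad K_j=1\{D_j=d\}\,k(x\mid Z_j).$$

The donor is *admissible* if $V_j\,k(x\mid z)\le1$. Let $V_{(r)}$ be the $r$th smallest distance and $Y_{(r)}$ the outcome of that donor. Averaging over the uniform variables, set

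$$\hat g_{d,r}(x,z)=\mathrm E_U\bigl[Y_{(r)}1\{V_{(r)}k(x\mid z)\le1\}\bigr].\tag{3}$$

For the nearest match this is a weighted sum of outcomes,

$$\hat g_{d,1}(x,z)=\sum_jY_jK_j\int_0^{1/\max\{K_j,\,k(x\mid z)\}}\prod_{l\ne j}(1-vK_l)_+\,dv.$$

The admissibility rule prevents one donor from becoming the default match for many units.

**Combining matches.** Let $L_j$ be the Laguerre polynomials, which are orthonormal for $e^{-u}du$ on $(0,\infty)$. For $1\le J\le m/2$, let $Q_J$ be $\sum_{j=0}^{J-1}(J-j)L_j$ scaled to unit norm. Define weights $c_r$ and the head $\hat g_d$ by

$$Q_J(u)^2=\sum_{r=1}^{2J-1}c_r\frac{u^{r-1}}{(r-1)!},\qquad \hat g_d=\sum_rc_r\,\hat g_{d,r}.\tag{4}$$

The weights sum to one. The choice $J=1$ uses only the nearest match and involves no bandwidth or penalty.

Draw $X_i$ for each unit of the evaluation fold, and evaluate (2) with $\hat e_d(X_i)$ and $\hat g_d(X_i,Z_i)$. Rotate the roles of the folds cyclically, and let $\hat\theta_J$ be the average of all $n$ scores.

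### 3.2. Expansion and coverage

Let $u_d$ be the probability that an evaluation unit has no admissible donor in arm $d$. The share of unmatched units estimates it without bias.

**Theorem 2 (Expansion of the matching estimator).** *For every encoder and every $P\in\mathcal P$, the following hold.*

*(i) We have $u_d\le C\kappa_P(\eta n/3)$ and*

$$\mathrm E|\hat\theta_1-\mathrm E_n\psi_\phi|\le C\bigl\{u_0+u_1+\sqrt{\lambda_P(n)/n}\bigr\}.$$

*(ii) For $J_n=\lceil(\log n)/20\rceil$,*

$$\mathrm E|\hat\theta_{J_n}-\mathrm E_n\psi_\phi|\le C\bigl\{\lambda_P(n\log n)+n^{-3/4}\bigr\}.$$

Since $\psi_\phi$ is bounded and has mean $\theta_\phi$, the upper bounds of Theorem 1 follow.

**Corollary 2 (Coverage).** *Let $P$ and $\phi$ vary with $n$, with $\operatorname{Var}\psi_\phi$ bounded away from zero. Take $J=1$ if $u_0+u_1=o(n^{-1/2})$, or $J=J_n$ if $\lambda_P(n\log n)=o(n^{-1/2})$. In either case,*

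$$\sqrt n(\hat\theta_J-\theta_\phi)/\sqrt{\operatorname{Var}\psi_\phi}\Rightarrow N(0,1),$$

*and the sample variance of the scores computed with $J=1$ is consistent for $\operatorname{Var}\psi_\phi$.*

This is the conclusion of Theorem 1 of [1], and it can hold when their rate condition fails. With $L$ equally likely categories, cell means have errors of order $\sqrt{L/n}$, so the product rate requires $L=o(\sqrt n)$. Here $\kappa_P(t)=e^{-t/L}$, and the corollary allows $L\le cn/\log n$.

## 4. Noisy embeddings

Adding noise makes the target of an embedding estimable, whatever its dimension.

Let $\mu(Z)\in\mathbb R^q$ have unit length, as the embeddings in the application of [1] do, and set

$$X=\mu(Z)+\sigma G,\qquad G\sim N(0,I_q).\tag{5}$$

The propensity head is then softmax attention with temperature $\sigma^2$. The nearest donor maximizes $\langle X,\mu(Z_j)\rangle/\sigma^2$ plus a standard exponential variable.

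**Proposition 1 (Information in a noisy embedding).** *For every $q$, every law of $Z$, and $0<t\le1$,*

$$\mathrm Ew^t\le\{e(1+\sigma^{-2})\}^t\exp\Bigl\{\frac{t(1+t)}{2\sigma^2}\Bigr\}.$$

At $t=1$ the exponent is $1/\sigma^2$. Corollary 1 of [14] gives $4/\sigma^2$ on the unit sphere, which would call for four times the noise variance.

**Theorem 3 (Noise thresholds).** *Consider (5) with $\sigma^{-2}=a\log n$ for a fixed $a>0$.*

*(i) If $a<1/2$, then $\mathcal R_n\asymp n^{-1/2}$ and $u_0+u_1=o(n^{-1/2})$, uniformly over $q$, $\mu$, and $P$.*

*(ii) Suppose that $q/\log n\to\infty$ and that $\mu$ maps onto the unit sphere. Then*

$$\mathcal R_n=\begin{cases}n^{-(1-a)+o(1)},&1/2\le a\le2/3,\\ n^{-(2-a)^2/(8a)+o(1)},&2/3\le a\le2,\end{cases}$$

*and $\mathcal R_n$ is bounded away from zero if $a>2$. The upper bounds hold for every $q$ and $\mu$.*

**The price of noise.** Noise changes the target. Suppose, for example, that the propensity score and the two outcome regressions given $Z$ are averages of 1-Lipschitz functions of one-dimensional projections of $\mu(Z)$. Evaluating those functions at $X$ changes them by at most $\sigma$ in $L^2$. Proposition 1 of [1], with $G$ appended to $Z$, then gives $|\theta^\star-\theta_\phi|\le C\sigma^2$. This bound vanishes only logarithmically, so the sensitivity analysis of [1] is still needed to pass from $\theta_\phi$ to $\theta^\star$.

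## 5. Illustration: discrete encoders

Three examples show that the number of values of an encoder need not determine its difficulty.

**Categories.** A deterministic encoder with $L\ge2$ values has $\mathrm Ew\le L$, so $\lambda_\phi(t)\le\min(1,L/t)$. For $t\ge1$, giving mass $1/t$ to each of $\min(L-1,\lfloor t\rfloor)$ values shows that $\kappa_\phi(t)\ge c\min(1,L/t)$. Hence

$$\mathcal R_n\asymp n^{-1/2}+\min\{1,L/(n\log n)\},$$

the rate of [5, 6]. Corollary 2 adds a valid interval whenever $L=o(\sqrt n\log n)$.

**Locally private encoders.** If $k(x\mid z)\le e^\varepsilon k(x\mid z')$ for all $x,z,z'$, then $w\le e^\varepsilon$. Root-$n$ inference is therefore possible when $e^\varepsilon\le cn/\log n$, however many values $X$ takes. Conversely, randomized response on $e^\varepsilon$ equally likely letters has $w\ge e^\varepsilon/2$ with probability at least $1/2$. Its target is not uniformly estimable once $e^\varepsilon\ge n\log n$.

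**Noisy answers.** Suppose a model answers $q$ multiple-choice questions, and every pattern of answers can occur. Pass each answer independently through a fixed finite channel with Shannon capacity $I>0$. For fixed $\varepsilon>0$, the target is uniformly estimable if $qI\le(1-\varepsilon)\log n$, and it is not if $qI\ge(1+\varepsilon)\log n$.

To see this, let $p^\circ$ be the product of the capacity-achieving output laws. Every row of the channel is within Kullback–Leibler divergence $I$ of the capacity-achieving output law [16, Theorem 4.5.1]. Given $Z$, the variable $\log\{k(X\mid Z)/p^\circ(X)\}$ is thus a sum of $q$ independent bounded terms with means at most $I$. Also $\mathrm E[p^\circ(X)/p(X)]\le1$. Hence $\log w\le qI+O_{\mathrm P}(\sqrt q)$ uniformly, with equality for independent capacity-achieving inputs. Corollary 1 applies.

## 6. Conclusion

Without assumptions on the nuisance functions, the target of a representation is estimable exactly when its information ratio is of smaller order than $n\log n$. An analyst can enforce a stronger bound by adding noise, compute the heads from the encoder's likelihood, and report the unmatched share with the interval. Our results cover a binary treatment and an encoder that is independent of the sample. For encoders whose $\kappa_\phi$ is much smaller than $\lambda_\phi$, Theorem 1 leaves a factor $\log n$ in the sample size unresolved.

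## Appendix A. The matching estimator: proofs

This appendix bounds the bias and the variance of the heads, and then proves Theorem 2 and Corollary 2.

### A.1. Distances and ranks

Fix $d$ and a value $x$ with $0<p(x)<\infty$; the other values have probability zero. For a generic donor, write $K=1\{D=d\}k(x\mid Z)$ and $b(x)=\mathrm EK\ge\eta p(x)$. The law $\pi_x=\{K/b(x)\}\,dP$ is that of $O$ given $(D,X)=(d,x)$. The mean of $Y$ under it is $g_d(x)$.

On $\{V<\infty\}$, the pair $(O,V)$ has law $K1\{vK\le1\}\,dP\,dv$. The distribution function and the density of $V$ are therefore

$$F_x(v)=\mathrm E\min(1,vK)\le vb(x),\qquad f_x(v)=\mathrm E[K1\{vK\le1\}].$$

The density is nonincreasing, and overlap gives

$$f_x(v)\ge\eta\,\mathrm E\bigl[k(x\mid Z)1\{vk(x\mid Z)\le1\}\bigr].\tag{6}$$

Put $F_x(\infty)=\mathrm P(K>0)$. Define the *rank* of a donor as $S=F_x(V)$ if $K>0$, and as $S=F_x(\infty)+\{1-F_x(\infty)\}U$ otherwise. The ranks are independent and uniform on $(0,1)$, and they order the donors as the distances do. The $r$th smallest of $m$ or $m-1$ ranks has $i$th moment at most $C(r/m)^i$ for $i\le3$.

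Let $\lambda_x(t)=\mathrm E[\min(1,w/t)\mid X=x]$ and $\epsilon_x(s)=\lambda_x(\eta/(2s))$. Since $\lambda_x(t/A)\le\max(1,A)\lambda_x(t)$ for all $A>0$,

$$\epsilon_x(s)\le C(1+ms)\lambda_x(m).\tag{7}$$

For $v_s=2s/\{\eta p(x)\}$, we have

$$\mathrm E\bigl[k(x\mid Z)1\{v_sk(x\mid Z)>1\}\bigr]=p(x)\,\mathrm P\{w>\eta/(2s)\mid X=x\}\le p(x)\epsilon_x(s).\tag{8}$$

By (6) and (8), $F_x(v_s)\ge v_sf_x(v_s)\ge2s\{1-\epsilon_x(s)\}$. Consequently,

$$\text{if }\epsilon_x(s)<1/2,\text{ then }s<1\text{ and a donor of rank }s\text{ has }V\le v_s.\tag{9}$$

### A.2. Bias of the outcome head

Let $\bar g_{d,r}(x,z)$ be the expectation of (3) over the donors, and put $\bar g_d=\sum_rc_r\bar g_{d,r}$. Below, $(X,Z)$ belongs to an independent evaluation unit. The first lemma is a version, with the caliper, of the error bound for the uniform race [8].

**Lemma 1 (Nearest match).** *We have $\mathrm E|\bar g_{d,1}(X,Z)-g_d(X)|\le Cu_d$ and*

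$$\mathrm E(1-1/w)_+^m\le u_d\le C\kappa_P(\eta m).$$

*Proof.* Fix $(x,z)$, and write $k_0=k(x\mid z)>0$ and $b=b(x)$. Restricted to the event that it is admissible, the nearest donor has the following density with respect to $P$:

$$mK\int_0^{1/\max(K,k_0)}\{1-F_x(v)\}^{m-1}dv\ \ge\ \frac Kb\bigl\{1-(1-b/K)_+^m-(1-b/k_0)_+^m\bigr\}.$$

The inequality follows by integrating $(1-vb)_+^{m-1}$. This subprobability law thus dominates $\pi_x$ minus a measure of mass

$$\delta(x,z)=(1-b/k_0)_+^m+\mathrm E[(K/b)(1-b/K)_+^m].$$

Integrating $Y$ and $1-Y$ gives $|\bar g_{d,1}-g_d|\le\delta$. Integrating the constant one gives $u_d\le\mathrm E\delta(X,Z)$.

Let $\rho=\mathrm E\{1-b(X)/k(X\mid Z)\}_+^m$. Because $K/b\le k(x\mid Z)/\{\eta p(x)\}$, we have $\mathrm E\delta(X,Z)\le(1+1/\eta)\rho$. On the other hand,

$$u_d=\mathrm E\{1-F_X(1/k(X\mid Z))\}^m\ge\rho.$$

Finally, $\eta p\le b\le p$ gives $\mathrm E(1-1/w)_+^m\le\rho\le\kappa_P(\eta m)$. ∎

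**Lemma 2 (Further matches).** *We have $\mathrm E|\bar g_{d,r}-g_d|\le Cr\lambda_P(m)$. The weights in (4) satisfy $\sum_r|c_r|\le9^J$, and*

$$\mathrm E|\bar g_d-g_d|\le C\{\lambda_P(mJ)+J^29^J/m\}.$$

*Proof. Step 1: bias at a given rank.* Let $h_{x,z}(s)=\mathrm E[Y1\{Vk(x\mid z)\le1\}\mid S=s]$, extended by zero to $s\ge1$. Then $\bar g_{d,r}(x,z)=\mathrm Eh_{x,z}(S_{(r)})$, where $S_{(r)}$ is the $r$th smallest rank. We claim that, for a suitable version of $h$,

$$\mathrm E\bigl[\,|h_{x,Z}(s)-g_d(x)|\bigm|X=x\bigr]\le(1+1/\eta)\,\epsilon_x(s).\tag{10}$$

This is trivial if $\epsilon_x(s)\ge1/2$. Otherwise, by (9), rank $s$ corresponds to a distance $v\le v_s$. Given that distance, the donor has law $\pi_x$ conditioned on $\{vK\le1\}$. By (8), the complement of this event has $\pi_x$-probability at most $\epsilon_x(s)/\eta$. By (8) again, the conditional probability that the evaluation unit makes distance $v$ inadmissible is at most $\epsilon_x(s)$. This proves (10), and with (7) it gives the first claim.

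*Step 2: the weights.* Let $A$ have the probability density $Q_J(u)^2e^{-u}$. The recurrence $uL_j=(2j+1)L_j-(j+1)L_{j+1}-jL_{j-1}$ gives

$$\int_0^\infty u\Bigl(\sum_ja_jL_j\Bigr)^2e^{-u}du=\sum_j(j+1)(a_j-a_{j+1})^2.$$

Taking $a_j=(J-j)_+$ and dividing by $\sum_ja_j^2$ shows that $\mathrm EA=3/(2J+1)$.

The polynomial $L_j(-u)=\sum_i\binom jiu^i/i!$ has nonnegative coefficients. By this fact and Cauchy–Schwarz,

$$\sum_r|c_r|\le\int_0^\infty Q_J(-u)^2e^{-u}du\le\sum_{j<J}\sum_{i,l}\binom ji\binom jl\binom{i+l}i\le\sum_{j<J}9^j\le9^J.$$

*Step 3: combining ranks.* For $u<m$, the density of $mS_{(r)}$ is

$$\frac{u^{r-1}}{(r-1)!}\Bigl(1-\frac um\Bigr)^{m-r}\prod_{i<r}\Bigl(1-\frac im\Bigr)\ \ge\ \frac{u^{r-1}e^{-u}}{(r-1)!}\Bigl(1-\frac{r^2+u^2}m\Bigr),$$

where we used $(1-u/m)^m\ge e^{-u}(1-u^2/m)$. The right side is negative for $u\ge m$. Thus $mS_{(r)}$ is within total variation $3r^2/m$ of the Gamma($r$) law.

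By (4), the $c_r$-weighted sum of the Gamma densities is the density of $A$. Hence $\bar g_d(x,z)$ differs from $\mathrm Eh_{x,z}(A/m)$ by at most $CJ^29^J/m$. By (10) and Jensen's inequality in $A$,

$$\mathrm E|h_{X,Z}(A/m)-g_d(X)|\le C\,\mathrm E\min\Bigl(1,\frac{2w\,\mathrm EA}{\eta m}\Bigr)\le C\lambda_P(mJ).\qquad∎$$

### A.3. Variance of the heads

We use the Efron–Stein inequality in the following form [17, Theorem 3.1]. If $\Psi$ is a symmetric function of $m$ i.i.d. donors and $\Psi'$ is any function of the first $m-1$, then $\operatorname{Var}\Psi\le m\,\mathrm E(\Psi-\Psi')^2$.

**Lemma 3 (Influence of a donor).** *Let $r<m$. Let $\zeta(D,X)$ be a fixed function with $|\zeta|\le1/\eta$, and put $\bar\zeta(X)=\mathrm E[\zeta\mid X]$. Then*

$$\mathrm E(\hat g_{d,r}-g_d)^2\le Cr^2\lambda_P(m),\tag{11}$$

$$\operatorname{Var}\bigl(\mathrm E[\zeta\,\hat g_{d,r}\mid\text{donors}]\bigr)\le\frac{Cr^3}m\bigl\{\mathrm E\bar\zeta^2+\lambda_P(m)\bigr\}.\tag{12}$$

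*Proof.* For each $x$, let $V'$ and $S'$ be the $r$th smallest distance and rank among the first $m-1$ donors. The law of $S'$ does not depend on $x$, and $F_x(V')\le S'$. Adding donor $m$ matters only if $V_m<V'$. In that case the old and the new $r$th distances both lie in $[V_m,V']$.

*Step 1: proof of (11).* At a fixed $(x,z)$, adding donor $m$ changes (3) by at most $\mathrm E_U\min(1,K_mV')$, with $0\cdot\infty=0$. Integrating over that donor alone,

$$\mathrm E_{O_m}\min(1,K_mV')^2\le(2/\eta)\,S'\epsilon_x(S').$$

Indeed, the left side is at most $F_x(V')\le S'$, which suffices if $\epsilon_x(S')\ge1/2$. Otherwise $V'\le v:=v_{S'}$ by (9), and the left side is at most

$$\mathrm E\bigl[vk(x\mid Z)\min\{1,vk(x\mid Z)\}\bigr]=v\,p(x)\,\epsilon_x(S').$$

Jensen's inequality, Efron–Stein, and (7) now give $\operatorname{Var}\hat g_{d,r}(x,z)\le Cr^2\lambda_x(m)$. The bias is at most one in absolute value, so its mean square is at most $Cr\lambda_P(m)$ by Lemma 2. This proves (11).

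*Step 2: proof of (12).* The conditional expectation in (12) is

$$\Psi=\int\mathrm E_U[Y_{(r)}\Phi_x(V_{(r)})]\,\nu(dx),\qquad \Phi_x(v)=\mathrm E\bigl[\zeta(D,x)k(x\mid Z)1\{vk(x\mid Z)\le1\}\bigr],$$

with $\Phi_x(\infty)=0$. Let $\Psi'$ be the same quantity without donor $m$. Given $O_m$, the density of $V_m$ on $(0,\infty)$ is at most $k(x\mid Z_m)$. Therefore

$$|\Psi-\Psi'|\le\int k(x\mid Z_m)\,\mathrm E_U\Xi_x\,\nu(dx),\qquad \Xi_x=2\int_0^{V'}\sup_{v\le t\le V'}|\Phi_x(t)|\,dv.$$

By (6) and monotonicity, $|\Phi_x(t)|\le\eta^{-2}f_x(v)$ for $t\ge v$, so $\Xi_x\le2\eta^{-2}S'$. If $\epsilon_x(S')<1/2$, then (8) and (9) also give

$$\Xi_x\le2v_{S'}\,p(x)\{|\bar\zeta(x)|+\epsilon_x(S')/\eta\}.$$

In both cases, $\Xi_x\le CS'\{|\bar\zeta(x)|+\epsilon_x(S')\}$.

The function $k(\cdot\mid Z_m)$ is a probability density, and $\Xi_x$ does not involve donor $m$. By Jensen's inequality, the bound $\epsilon_x^2\le\epsilon_x$, and (7),

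$$\mathrm E(\Psi-\Psi')^2\le\int p(x)\,\mathrm E\Xi_x^2\,\nu(dx)\le\frac{Cr^3}{m^2}\{\mathrm E\bar\zeta^2+\lambda_P(m)\}.$$

Efron–Stein completes the proof. ∎

**Lemma 4 (Propensity head).** *We have $\mathrm E\{\hat e_d(X)-e_d(X)\}^2\le C\lambda_P(m)$.*

*Proof.* Fix $x$ and put $w_j=k(x\mid Z_j)/p(x)$. The averages $W_0=m^{-1}\sum_jw_j$ and $W_1=m^{-1}\sum_jD_jw_j$ have means $1$ and $e_1(x)$. Since the unclipped ratio lies in $[0,1]$,

$$|\hat e_1(x)-e_1(x)|\le\min\bigl\{1,\ |W_0-1|+|W_1-e_1(x)|\bigr\}.$$

Split each average according to whether $w_j\le m$. The first part has variance at most $\lambda_x(m)$. The second part, after centering, has mean absolute value at most $2\lambda_x(m)$. Apply $\min\{1,(y+y')^2\}\le2y^2+2|y'|$ and average over $x$. ∎

### A.4. Proofs of Theorem 2 and Corollary 2

It suffices to treat one arm and one assignment of the folds. Put $\zeta=1-1\{D=d\}/\hat e_d(X)$. The fitted score for arm $d$ differs from the true one by

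$$\sum_rc_r\,\zeta\,(\hat g_{d,r}-g_d)+1\{D=d\}\Bigl(\frac1{\hat e_d}-\frac1{e_d}\Bigr)(Y-g_d).\tag{13}$$

*Step 1: the propensity term.* The last term has mean zero given the propensity fold. By Lemma 4, its average over the evaluation fold has mean square at most $C\lambda_P(m)/m$.

*Step 2: the matching terms.* Let $T_r$ be the average of $\zeta(\hat g_{d,r}-g_d)$ over the evaluation fold. Let $T_r'$ be its mean given the other two folds, and $T_r''$ its mean given the propensity fold alone. By (11),

$$\mathrm E(T_r-T_r')^2\le Cr^2\lambda_P(m)/m.$$

Given the propensity fold, $\bar\zeta=1-e_d/\hat e_d$. Hence (12) and Lemma 4 give

$$\mathrm E(T_r'-T_r'')^2\le Cr^3\lambda_P(m)/m.$$

Finally, $|\sum_rc_rT_r''|\le\eta^{-1}\mathrm E|\bar g_d-g_d|$, because the donors are independent of the propensity fold. Summing,

$$\mathrm E|\hat\theta_J-\mathrm E_n\psi_\phi|\le C\sum_d\mathrm E|\bar g_d-g_d|+CJ^{3/2}9^J\sqrt{\lambda_P(m)/m}.\tag{14}$$

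*Step 3: the two choices of $J$.* For $J=1$, (14) and Lemma 1 give part (i). In general $\lambda_P(m)\le J\lambda_P(mJ)$, so the last term of (14) is at most $C\{\lambda_P(mJ)+J^481^J/m\}$. By Lemma 2 the same bound holds for the first term. For $J=J_n$ we have $81^J\le81n^{0.22}$ and $\lambda_P(mJ)\le C\lambda_P(n\log n)$. This gives part (ii). ∎

For Corollary 2, we first show that $\lambda_P(n)\to0$. Under the first condition, Lemma 1 gives

$$\mathrm P(w>\varepsilon m)\,\{1-1/(\varepsilon m)\}_+^m\le u_d\to0$$

for every $\varepsilon>0$, so $w/n\to0$ in probability. Under the second condition, $\lambda_P(n)\le\lambda_P(n\log n)\log n\to0$.

Theorem 2 now gives $\hat\theta_J=\mathrm E_n\psi_\phi+o_{\mathrm P}(n^{-1/2})$. The scores $\psi_\phi$ are uniformly bounded, so Lyapunov's theorem gives the normal limit. For $J=1$, the difference (13) has mean square at most $C\lambda_P(m)\to0$, by (11) and Lemma 4. Consistency of the sample variance follows from Cauchy–Schwarz and the law of large numbers. ∎

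## Appendix B. The lower bound in Theorem 1

Fix a law of $Z$, and write $\kappa$ for its function $\kappa_P$. We construct two priors that the data cannot distinguish and whose mean targets differ by at least $c\kappa(Cn\log n)$. Put $R=\lceil3\log n\rceil$ and $N=131nR$.

*Step 1: interpolation weights.* For $r=0,\dots,R$, let

$$y_r=1+R^2\sin^2\frac{\pi r}{2R},\qquad \ell_r=\prod_{s\ne r}\frac{y_s}{y_s-y_r}.$$

These are the Lagrange weights for extrapolation to zero, and $\ell_r$ has sign $(-1)^r$. Thus

$$\sum_r\ell_ry_r^j=0\qquad(1\le j\le R).\tag{15}$$

Since $y_r\ge1+r^2$, we have $\sum_r1/y_r\le3$. Partial fractions then give

$$\sum_r\ell_r\frac{y_r}{y_r+t}=\prod_r\frac{y_r}{y_r+t}\ge e^{-3t}\qquad(t\ge0).\tag{16}$$

Let $\mathsf T_R$ be the Chebyshev polynomial of degree $R$. The polynomial $\mathsf T_R\{1-2(y-1)/R^2\}$ equals $(-1)^r$ at $y_r$, so

$$\Lambda:=\sum_r|\ell_r|=\mathsf T_R(1+2/R^2)\le\cosh2<4.$$

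For Chebyshev extreme points, $\prod_{s\ne r}|y_s-y_r|^{-1}$ takes one value at all interior points and half that value at the endpoints [18, Section 5]. Hence $|\ell_r|y_r\le2\ell_0y_0\le8$.

Let the pair $(B,\varsigma)$ equal $(y_r,(-1)^r)$ with probability $|\ell_r|/(\Lambda'y_r)$, where $\Lambda'=\sum_r|\ell_r|/y_r\ge\ell_0\ge1$. Then $\bar B:=\mathrm EB=\Lambda/\Lambda'$ lies in $[1,4]$, and $\mathrm EB^2\le8(R+1)$.

*Step 2: the priors.* For $i\le N$, draw independently an object $z_i$ from the fixed law, a copy $(B_i,\varsigma_i)$, and a fair sign $\xi_i$. Put $\tau=1-2\eta$. For $h=\pm1$, define a random measure $M$ by placing at $z_i$ the masses

$$\frac{B_i}{N\bar B}\Bigl(\frac{1+\tau\xi_i}2,\ \frac{1+h\varsigma_i\xi_i}4,\ \frac{1-h\varsigma_i\xi_i}4\Bigr)\tag{17}$$

on $(D,Y)=(0,0),(1,1),(1,0)$. Component $i$ has propensity $1/(2+\tau\xi_i)\in[\eta,1-\eta]$. The normalized measure $M/|M|$ therefore belongs to $\mathcal P$, even if some $z_i$ coincide. The total mass $|M|$ has mean one and variance at most $C\,\mathrm EB^2/N\le C/n$.

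*Step 3: separation.* Let $\Theta=|M|\,\theta_\phi(M/|M|)$ and $k_i=k(x\mid z_i)$. Since $g_0=0$,

$$\Theta=\frac1{N\bar B}\int\Bigl\{\sum_ik_iB_i\Bigl(1+\frac{\tau\xi_i}2\Bigr)\Bigr\}\Bigl\{\frac12+\frac h2\,\frac{\sum_ik_iB_i\varsigma_i\xi_i}{\sum_ik_iB_i}\Bigr\}d\nu.$$

Average over the signs and use symmetry in $i$. With $\Sigma=\sum_{i\ge2}k_iB_i$, and integrals taken over $\{k_1>0\}$,

$$\mathrm E_+\Theta-\mathrm E_-\Theta=\frac\tau{2\bar B}\,\mathrm E\int k_1\frac{B_1^2\varsigma_1}{B_1+\Sigma/k_1}\,d\nu\ \ge\ \frac\tau{2\Lambda}\,\mathrm E\int k_1e^{-3\Sigma/k_1}d\nu.$$

The inequality follows by averaging over $(B_1,\varsigma_1)$ and applying (16). For each $x$, the variable $\Sigma$ is independent of $z_1$ and has mean at most $4Np(x)$. Jensen's inequality gives

$$\mathrm E_+\Theta-\mathrm E_-\Theta\ge(\tau/8)\,\kappa(12N).\tag{18}$$

*Step 4: indistinguishability.* Let the statistician see all the $z_i$ and a Poisson sample with intensity $4nM$, each point labeled by its component. Under either prior, the $N$ triples of counts are i.i.d. and independent of the $z_i$.

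Put $t=4nB/(N\bar B)$. The Poisson means of a triple are $t$ times the three fractions inside the parentheses of (17), whose sum is at most $3/2$. Average the law of the triple over $\xi$, and let $\Delta(t)$ be the difference between the results for $h\varsigma=1$ and $h\varsigma=-1$. The laws of a triple under the two priors then differ by $\mathrm E[\varsigma\Delta(t)]$.

Expand $\Delta(t)=\sum_j\Delta_jt^j$. The absolute Taylor coefficients of the Poisson probabilities, summed over all counts, are dominated by those of $e^{3t}$. Hence $\|\Delta_j\|_1\le2\cdot3^j/j!$.

We have $\Delta_0=0$. Also $\Delta_1=0$, because that coefficient is linear in the three fractions and $\xi$ has mean zero. By (15), $\mathrm E[\varsigma B^j]=0$ for $2\le j\le R+1$. Finally, $3t\le24nR^2/N\le R/(2e)$, so

$$\|\mathrm E[\varsigma\Delta(t)]\|_1\le2\sum_{j\ge R+2}2^{-j}=2^{-R}.$$

The two laws of the whole experiment are thus within total variation $N2^{-R}\le Cn^{-1/2}$.

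*Step 5: conclusion.* Take any estimator with worst-case error $\mathcal R$, and clip it to $[-1,1]$. Order the Poisson sample at random and apply the estimator to its first $n$ points, returning zero if there are fewer. Call the result $\tilde\theta$.

By Chebyshev's inequality, there are fewer than $n$ points with probability at most $C/n$. Otherwise, given $M$, the points used are i.i.d. from $M/|M|$. Since $|\Theta-\theta_\phi|\le\bigl||M|-1\bigr|$,

$$\mathrm E_\pm|\tilde\theta-\Theta|\le\mathcal R+Cn^{-1/2}.$$

Step 4 gives $|\mathrm E_+\tilde\theta-\mathrm E_-\tilde\theta|\le Cn^{-1/2}$. Combining these bounds with (18), and optimizing over the estimator and the law of $Z$, yields

$$\kappa_\phi(12N)\le C\{\mathcal R_n(\phi)+n^{-1/2}\}.$$

It remains to note that $\mathcal R_n(\phi)\ge cn^{-1/2}$. Take $Z$ constant, $D$ a fair coin, and $Y=0$ when $D=0$; the problem then contains the estimation of a Bernoulli mean. The two inequalities prove the lower bound. ∎

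## Appendix C. Noisy embeddings: proofs

Put $\beta=1/\sigma$ and rescale (5) to $X=\beta\mu+G$, which leaves $w$ unchanged. Let $\Pi$ be the law of $\mu=\mu(Z)$, and define

$$\mathcal L_\mu(x)=e^{\beta\langle x,\mu\rangle-\beta^2/2},\qquad \mathcal M(x)=\int\mathcal L_\mu(x)\,\Pi(d\mu).$$

Then $w=\mathcal L_\mu(X)/\mathcal M(X)$, and the posterior law of $\mu$ is $\Pi_x(d\mu)=\mathcal L_\mu(x)\Pi(d\mu)/\mathcal M(x)$.

### C.1. Proof of Proposition 1

*Step 1: few vectors point away from each other.* Let $H(\mu)=\{\mu':\langle\mu,\mu'\rangle\ge-\beta^{-2}\}$. Every probability measure $\varpi$ on the unit sphere satisfies

$$\int\frac{\varpi(d\mu)}{\varpi(H(\mu))}\le1+\beta^2.\tag{19}$$

We prove this by the random-order argument for the Caro–Wei bound [19]. Draw $\mu_1,\mu_2,\dots$ independently from $\varpi$, and keep $\mu_i$ if no earlier draw lies in $H(\mu_i)$. The expected number kept is

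$$\sum_{i\ge0}\int\{1-\varpi(H(\mu))\}^i\,\varpi(d\mu),$$

which is the left side of (19). Kept vectors have pairwise inner products below $-\beta^{-2}$. The sum of $r$ of them therefore has squared norm at most $r-r(r-1)\beta^{-2}$, which forces $r\le1+\beta^2$.

*Step 2: two changes of measure.* A Gaussian shift gives

$$\mathrm Ew^t=\mathrm E\bigl[\mathcal L_\mu(G)^{1+t}\mathcal M(G)^{-t}\bigr]=e^{t(1+t)\beta^2/2}\,\mathrm E\,\mathcal M(X+t\beta\mu)^{-t}.$$

For $\mu'\in H(\mu)$, we have $\mathcal L_{\mu'}(X+t\beta\mu)\ge e^{-1}\mathcal L_{\mu'}(X)$. Hence

$$\mathcal M(X+t\beta\mu)\ge e^{-1}\mathcal M(X)\,\Pi_X(H(\mu)).$$

Changing measure from $X$ back to $G$ and applying (19),

$$\mathrm E\frac1{\mathcal M(X)\,\Pi_X(H(\mu))}=\mathrm E\int\frac{\Pi_G(d\mu)}{\Pi_G(H(\mu))}\le1+\beta^2.$$

Jensen's inequality for the concave map $y\mapsto y^t$ completes the proof. ∎

### C.2. Proof of Theorem 3

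*Step 1: upper bounds.* For $0<t\le1$, Proposition 1 with $\beta^2=a\log n$ gives

$$\lambda_\phi(n)\le n^{-t}\sup_P\mathrm Ew^t\le e(1+a\log n)\,n^{-t+at(1+t)/2}.$$

Choose $t=1$ when $a\le2/3$, and $t=1/a-1/2$ when $2/3\le a<2$. The exponents are $-(1-a)$ and $-(2-a)^2/(8a)$. Theorem 1 gives the upper bounds, the case $a=2$ being trivial.

If $a<1/2$, then $\kappa_P(\eta n/3)\le C\lambda_\phi(n)=o(n^{-1/2})$. Part (i) follows from Theorems 1 and 2.

*Step 2: a least favorable law.* Fix $b\in[0,a/2]$ and $t\ge0$, and put $q'=q-1$. With probability $n^{-b}$, draw $\mu$ uniformly from the cube $\{0\}\times\{\pm q'^{-1/2}\}^{q'}$. Otherwise let $\mu$ be the first basis vector $\mu^\circ$.

Consider the event on which all of the following hold:

- $\mu$ lies in the cube;
- $G_1\le0$;
- $t\beta\le\langle G,\mu\rangle\le t\beta+1$;
- the part of $G$ orthogonal to $\mu$ and $\mu^\circ$ has squared norm at most $q'$.

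Given a point $\mu$ of the cube, the last three conditions are independent, and the second and fourth have probabilities bounded away from zero. The event thus has probability $n^{-b-at^2/2+o(1)}$.

On this event, $\mathcal L_\mu(X)\ge n^{a(t+1/2)}$ and $\mathcal L_{\mu^\circ}(X)\le n^{-a/2}\le n^{-b}$. Since $\cosh y\le e^{y^2/2}$, the average of $\mathcal L_{\mu'}(X)$ over the cube is

$$e^{-\beta^2/2}\prod_{i\ge2}\cosh\frac{\beta X_i}{\sqrt{q'}}\le\exp\Bigl[\frac{\beta^2\{(1+t)\beta+1\}^2}{2q'}\Bigr]=n^{o(1)},$$

where the last step uses $q/\log n\to\infty$. It follows that $\mathcal M(X)\le n^{-b+o(1)}$ and $w\ge n^{b+a(t+1/2)-o(1)}$ on the event. Therefore

$$b+a(t+1/2)>1\quad\Longrightarrow\quad\kappa_\phi(Cn\log n)\ge n^{-b-at^2/2+o(1)}.$$

*Step 3: the choice of $b$ and $t$.* For $1/2\le a\le2/3$, take $b=1-3a/2$, which lies in $[0,a/2]$, and let $t$ decrease to $1$. Then $b+at^2/2$ tends to $1-a$.

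For $2/3\le a\le2$, take $b=0$ and let $t$ decrease to $1/a-1/2$. Then $at^2/2$ tends to $(2-a)^2/(8a)$.

For $a>2$, take $b=t=0$. The event then has probability bounded away from zero, and $w/(n\log n)\to\infty$ on it. In all three cases, the lower bound of Theorem 1 completes the proof. ∎
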